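# Optimal Confidence Sequences for Stochastic Linear Bandits Using Forgetful Martingale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tight a confidence sequence for the stochastic linear bandit problem can be. Standard confidence ellipsoids have radius of order $\sqrt{d\ln T}$ and give regret $O(d\sqrt T\ln T)$. Flynn et al. (2023) asked whether adaptive martingale mixtures can remove the logarithm from the radius. We show that this is impossible for ellipsoids of the usual shape, but becomes possible if the mixture slowly forgets. Our confidence sequence is valid under arbitrary adaptive sampling and costs $O(d^2)$ per round. It satisfies the elliptical potential lemma with the usual leading constant. Up to an iterated logarithm, its radius is the fixed-design radius $\sigma(\sqrt d+\sqrt{2\ln(1/\delta)})$. A lower bound shows that its total width has the optimal order in $d$, $T$ and $\delta$. Whenever one term of the radius dominates, the leading constants also agree, up to a factor $1-\delta$. At fixed confidence and for $d\ge\ln\ln T$, the resulting UCB algorithm has regret $O(d\sqrt{T\ln T})$ on changing action sets and $O(d\sqrt T)$ on every fixed action set.

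## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action and observes a noisy linear function of its $d$ features. An upper confidence bound (UCB) algorithm maintains a confidence set for the unknown parameter and plays the action with the largest plausible reward. Its regret is controlled by the *total width* of the confidence sets at the actions played. It is therefore natural to ask how small this total width can be.

Since the OFUL algorithm of Abbasi-Yadkori et al. (2011), the general answer has been the product of two terms. One is a radius of order $\sigma\sqrt{d\ln T}$, and the other is an elliptical potential of order $\sqrt{dT\ln T}$. Flynn et al. (2023) used adaptive martingale mixtures to construct strictly smaller sets, with the same worst-case order. In their App. E.2, they observed a radius that appeared to stay bounded. They noted that a radius of order $\sqrt d$ would improve the regret to $O(d\sqrt{T\ln T})$.

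Each logarithm is known to be necessary on its own. Adaptive sampling can push the ridge estimate $\sqrt{d\ln T}$ standard errors from the truth (Lattimore, 2023), and the elliptical potential lemma is tight (Li et al., 2019). We show that they are also necessary together, for every confidence sequence with the shape of a ridge ellipsoid (Thm. 4.1).

In this work, we change the shape. We give each new observation extra weight and take back the same amount of log-volume evenly from all directions. To first order, the determinant grows as it does in least squares, while accumulated noise decays. The resulting total half-width is at most

$$
(1+o(1))\,\sigma\Big(\sqrt d+\sqrt{2\ln(\ln(T)/\delta)}\Big)\sqrt{dT\ln T}\tag{1}
$$

for every data sequence (Thms. 5.2 and 5.3). We prove a lower bound of the same form for all confidence sequences, with the sum replaced by a maximum and an extra factor $1-\delta$ (Thm. 5.4). The lower bound uses only non-adaptive designs. Thus adaptivity costs at most a constant factor in worst-case total width.

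We then show that one deterministic UCB algorithm attains the minimax regret rates for both changing and fixed action sets (Sec. 7).

## 2 Related Work

Confidence ellipsoids for linear bandits were developed by Dani et al. (2008) and Abbasi-Yadkori et al. (2011). The refinements of Flynn et al. (2023) and Clerico et al. (2025) retain a squared radius of order $d\ln T$. Whitehouse et al. (2023) obtain an iterated logarithm plus $d$ times the logarithm of a condition number, which can again be of order $d\ln T$. Khamaru et al. (2021), Lattimore (2023) and Hu and Simchi-Levi (2026) prove lower bounds for errors normalised by the Gram matrix. Our ellipsoids use a different matrix, so there is no conflict.

For changing action sets, Li et al. (2019) proved the regret lower bound $\Omega(d\sqrt{T\ln T})$. For oblivious action sets, Li et al. (2021) matched it up to iterated logarithms by splitting the data into layers. The rate is also attained by a randomised reduction to online regression (Foster et al., 2020). For fixed action sets, $O(d\sqrt T)$ has recently been obtained by randomised sampling (Gopalan, 2027) and by elimination (arXiv:2612.23457). These methods do not provide a confidence sequence for arbitrary adaptive data. For LinUCB itself, Ben Yahmed et al. (2026) obtain $d\sqrt{T\ln T}$, up to iterated logarithms, on fixed smooth and strongly convex action sets.

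Several of our ingredients have precedents. Variable forgetting factors are classical in recursive least squares (Fortescue et al., 1981). Discounting is used to track a drifting parameter in bandits (Russac et al., 2019), and Wu (2026) examines its time-uniform validity. Our parameter does not drift, and we discount only to shed noise. Building confidence sets around Newton-type updates goes back at least to Jun et al. (2017). Contracting one direction while dilating the others is the idea behind the ellipsoid method.

## 3 Problem Statement and Background

In round $t$, the learner receives an action set $\mathcal A_t$, chooses $a_t\in\mathcal A_t$ and observes $r_t=\phi_t^\top\theta^*+\epsilon_t$, where $\phi_t=\phi(a_t)\in\mathbb R^d$. Each set $\phi(\mathcal A_t)$ is compact and may depend on the past and on $\theta^*$. There is a filtration $(\mathcal H_t)$ for which $\phi_t$ is predictable, $\epsilon_t$ is adapted, and

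$$
\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal H_{t-1}]\le e^{\lambda^2\sigma^2/2}\quad\text{for all }\lambda\in\mathbb R.
$$

We assume that $\|\theta^*\|_2\le B$, $\|\phi(a)\|_2\le L$ and $|\phi(a)^\top\theta^*|\le C$, with $\sigma$, $B$ and $L$ known. The regret in round $t$ is $\Delta(a_t)=\max_{a\in\mathcal A_t}\phi(a)^\top\theta^*-\phi_t^\top\theta^*$, and $\Delta_{1:T}=\sum_{t\le T}\Delta(a_t)$. We write $\|x\|_W^2=x^\top Wx$, and $e_1,\dots,e_d$ for the standard basis.

**Confidence Sequences.** A $(1-\delta)$-confidence sequence is a measurable rule that maps the first $t$ observations to a closed set $\Theta_t$. It must satisfy $\mathbb P[\forall t\ge0:\theta^*\in\Theta_t]\ge1-\delta$ whenever the assumptions above hold, however the features are selected. Its half-width and total half-width are

$$
w(\Theta,\phi)=\tfrac12\sup_{\theta,\theta'\in\Theta}\phi^\top(\theta-\theta'),\qquad \mathrm{Wid}_T=\sum_{t=1}^Tw(\Theta_{t-1},\phi_t),
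$$

with $w(\emptyset,\phi)=0$.

## 4 UCB Algorithms for Linear Bandits

Given a confidence sequence, LinUCB plays an action maximising $\sup_{\theta\in\Theta_{t-1}}\phi(a)^\top\theta$. When all the sets contain $\theta^*$, its regret is at most $2\,\mathrm{Wid}_T$.

We say that a confidence sequence is of *ridge type*, with parameter $\alpha\ge0$, if each $\Theta_t$ is a sublevel set of

$$
\mathcal L_t(\theta)=\sum_{k\le t}(\phi_k^\top\theta-r_k)^2+\alpha\|\theta\|_2^2,
$$

possibly intersected with the ball of radius $B$. The level may be any function of the data. This covers OFUL. It also covers the CMM-UCB and AMM-UCB algorithms of Flynn et al. (2023), with any adaptive mixture distributions.

**Theorem 4.1 (Ridge-Type Sets Are Suboptimal).** *Let $\sigma=B=L=1$. There is an absolute constant $T_0$ such that the following holds for $T\ge T_0$, $4\le d\le T^{1/10}$ and $\alpha\le T^{1/4}$. There is an instance with Gaussian noise and at most two actions per round on which LinUCB, with any ridge-type $(1-\delta)$-confidence sequence with parameter $\alpha$, satisfies*

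$$
\mathbb P\big[\Delta_{1:T}\ge d\sqrt T\ln(T)/130\big]\ge0.9-\delta .
$$

The proof is in App. D.2. No choice of mixture distributions can therefore improve the order of the regret of these algorithms.

## 5 Confidence Sequences from Forgetful Martingale Mixtures

We first give a tail bound for discounted products of mixtures. We then apply it to linear bandits and study the size of the resulting sets.

### 5.1 General-Purpose Tail Bound

Let $h(u)=2(1+u)(1+\ln(1+u))^2$.

**Theorem 5.1 (Tail Bound with Forgetting).** *Let $E_t\ge0$ be adapted, with $\mathbb E[E_t\mid\mathcal H_{t-1}]\le1$, and let $\gamma_t\in(0,1]$ be predictable. Define*

$$
M_0=1,\qquad M_t=(M_{t-1}E_t)^{\gamma_t},\qquad \tau_t=\sum_{k\le t}(1-\gamma_k).
$$

*With probability at least $1-\delta$, we have $M_t\le h(\tau_t)/\delta$ for all $t\ge0$.*

The proof is in App. A. The cost of time-uniformity depends only on the total amount of forgetting $\tau_t$, which will be $O(\ln t)$.

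### 5.2 Confidence Sequences for Stochastic Linear Bandits

Fix $\kappa\in(0,1)$ and set $\nu=1-\kappa$. Start from $\hat\theta_0=0$ and $W_0=(\sigma^2d/B^2)I$. In round $t$, let $s_t=\|\phi_t\|^2_{W_{t-1}^{-1}}$ and

$$
p_t=\frac{2s_t}{1+2s_t+\sqrt{1+4s_t}},\qquad \mu_t=2-p_t-\frac{\nu}{1+\nu p_t},\qquad \gamma_t=e^{-\kappa p_t/d}.
$$

Here $p_t$ is the root in $[0,1)$ of $p=s_t(1-p)^2$. The update is

$$
\begin{aligned}
\hat\theta_t&=\hat\theta_{t-1}+(1-p_t)^2\,W_{t-1}^{-1}\phi_t\,(r_t-\phi_t^\top\hat\theta_{t-1}),\\
W_t&=\gamma_t\,(W_{t-1}+\mu_t\phi_t\phi_t^\top).
\end{aligned}\tag{2}
$$

For small $s_t$, this reads $W_t\approx(1-\kappa s_t/d)W_{t-1}+(1+\kappa)\phi_t\phi_t^\top$. The log-determinant thus grows by about $s_t$, as in least squares. Each observation adds at most about $\sigma^2s_t$ to the expected squared error $\|\hat\theta_t-\theta^*\|^2_{W_t}$. Forgetting removes a fraction $\kappa s_t/d$ of that error, so the two effects balance at $\sigma^2d/\kappa$.

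Define the deterministic quantities

$$
\ell_t=\ln\Big(1+\frac{2tB^2L^2}{\sigma^2d^2}\Big),\qquad \Lambda_t=\ln\frac{h(\ell_t)}{\delta},\qquad R_t=\sigma\sqrt{\frac d\kappa+\frac{2\Lambda_t}{\nu}}.
$$

**Theorem 5.2 (Forgetful Martingale Mixture Confidence Sequence).** *With probability at least $1-\delta$, for all $t\ge0$, the parameter $\theta^*$ belongs to*

$$
\Theta_t=\big\{\theta:\ \|\theta-\hat\theta_t\|_{W_t}\le R_t,\ \ \|\theta\|_2\le B\big\}.
$$

For a target horizon $T$, the choice $\kappa=\sqrt d/(\sqrt d+\sqrt{2\Lambda_T})$ gives

$$
R_t\le\sigma\big(\sqrt d+\sqrt{2\Lambda_T}\big)\quad\text{for all }t\le T.\tag{3}
$$

With $\ln(1/\delta)$ in place of $\Lambda_T$, this is the familiar radius for least squares with a fixed design and Gaussian noise. The choice $\kappa=1/2$ needs no horizon and is within a factor $\sqrt2$ of (3) for every $T$.

### 5.3 Tightness

A small radius is useful only if $W_t$ is large enough. The next result shows that forgetting leaves the elliptical potential lemma intact.

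**Theorem 5.3 (Total Width).** *For every data sequence and every $T$,*

$$
\sum_{t=1}^T\frac{s_t}{1+s_t}\le d\ell_T,\qquad \mathrm{Wid}_T\le R_T\sqrt{dT\ell_T}+BLd\ell_T .
$$

Consider the regime in which

$$
T\to\infty,\qquad \sigma,B,L\text{ are fixed},\qquad d+\ln(1/\delta)=T^{o(1)}.\tag{4}
$$

Then $\ell_T\sim\ln T$ and $\Lambda_T\sim\ln(\ln(T)/\delta)$, so Thm. 5.3 and (3) give (1).

**Theorem 5.4 (Lower Bound).** *In regime (4), take any $(1-\delta)$-confidence sequence, which may depend on $T$. There are a parameter $\theta^*$ and a non-adaptive, possibly random, feature sequence such that, with $\mathcal N(0,\sigma^2)$ noise,*

$$
\mathbb E[\mathrm{Wid}_T]\ge(1-\delta-o(1))\,\sigma\max\Big\{\sqrt d,\ \sqrt{2\ln(\ln(T)/\delta)}\Big\}\sqrt{dT\ln T}.
$$

The factor $1-\delta$ reflects that a confidence sequence may be empty on its failure event. Apart from this factor, the upper and lower bounds differ asymptotically by at most a factor of 2. They agree whenever one of $d$ and $\ln(\ln(T)/\delta)$ dominates the other, which includes the case of fixed $d$ and $\delta$.

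On stable designs, our ellipsoid also has the classical shape.

**Proposition 5.5 (Stable Designs).** *If $\frac1t\sum_{k\le t}\phi_k\phi_k^\top\to\Sigma\succ0$, then $W_t/t\to\Sigma$.*

Thms. 5.2 and 5.3 and Prop. 5.5 are proved in App. B, and Thm. 5.4 in App. D.1.

## 6 Forgetful Martingale Mixture UCB

Forgetful Martingale Mixture UCB (FMM-UCB) is LinUCB run on our ellipsoid, enlarged by a factor $\beta\ge1$.

> **Algorithm 1 (FMM-UCB).** For $t=1,2,\dots$:
> 1. Play $a_t\in\arg\max_{a\in\mathcal A_t}\big\{\phi(a)^\top\hat\theta_{t-1}+\beta R_{t-1}\|\phi(a)\|_{W_{t-1}^{-1}}\big\}$.
> 2. Observe $r_t$ and apply (2).

The Sherman–Morrison formula updates $W_t^{-1}$ in $O(d^2)$ time, and action selection has the same form as in OFUL. The parameters $\kappa=1/2$ and $\beta=2$ give both guarantees below.

## 7 Regret Bounds

### 7.1 Changing Action Sets

**Theorem 7.1.** *For any $\kappa\in(0,1)$ and $\beta\ge1$, with probability at least $1-\delta$, FMM-UCB satisfies*

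$$
\Delta_{1:T}\le(1+\beta)R_T\sqrt{dT\ell_T}+2Cd\ell_T\quad\text{for all }T\ge1.
$$

### 7.2 Fixed Action Sets

If the action set does not change, the logarithm from the elliptical potential also leaves the leading term.

**Theorem 7.2.** *Suppose that $\mathcal A_t=\mathcal A$ for all $t$. For any $\kappa\in(0,1)$ and $\beta=2$, with probability at least $1-\delta$, FMM-UCB satisfies*

$$
\Delta_{1:T}\le96R_T\sqrt{dT}+(54R_T+2C)\,d\ell_T\quad\text{for all }T\ge1.
$$

*Proof sketch.* An action played after round $t$ was already available in round $t$. Its width at that time is therefore bounded in terms of its gap and the width of $a_t$. This limits the growth of $\ln\det W$ to $O(d)$ per doubling of time, after a short initial period. Both theorems are proved in full in App. C.

To read these bounds, take $\sigma=B=L=C=1$ and $\kappa=1/2$, and note that $d\ell_T\le\sqrt{2T}$. For $T\ge3$ they become, respectively,

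$$
O\Big(\sqrt{\big(d+\ln\tfrac{\ln T}{\delta}\big)\,dT\ln T}\Big)\qquad\text{and}\qquad O\Big(\sqrt{\big(d+\ln\tfrac{\ln T}{\delta}\big)\,dT}\Big).
$$

If $d\ge\ln T$, the choice $\delta=1/T$ gives expected regret $O(d\sqrt{T\ln T})$ and $O(d\sqrt T)$. The first matches the lower bound $\Omega(d\sqrt{T\ln T})$, which holds for $T\ge d^{2+c}$ and any fixed $c>0$ (Li et al., 2019, Thm. 2). The second matches the lower bound $\Omega(d\sqrt T)$ on the unit ball for $T\ge d^2$ (Lattimore and Szepesvári, 2020, Thm. 24.2).

## 8 Conclusion

We have shown that the factor $\sqrt{\ln T}$ in the standard confidence radius is unavoidable for ridge-type sets and can be removed by forgetting. The resulting confidence sequence has total width of optimal order, and it gives a UCB algorithm with the minimax regret rates.

There are some limitations. When $d$ and $\ln(\ln(T)/\delta)$ are comparable, our width bounds leave a gap of up to a factor of 2. Our expected regret bounds match the lower bounds only when $d$ is at least of order $\ln T$. In a particular direction, our ellipsoid can be wider than a ridge ellipsoid. Intersecting it with the set of Flynn et al. (2023), each at level $\delta/2$, retains the width guarantees of both. We have not evaluated the method empirically.

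## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- *Arm elimination is optimal for linear bandits.* arXiv:2612.23457, 2026.
- A. Ben Yahmed, M. Abeille, D. Janz, C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.
- E. Clerico, H. Flynn, W. Kotłowski, G. Neu. Confidence sequences for generalized linear models via regret analysis. arXiv:2504.16555, 2025.
- V. Dani, T. Hayes, S. Kakade. Stochastic linear optimization under bandit feedback. COLT, 2008.
- R. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. Ann. Math. Statist., 1964.
- H. Flynn, D. Reeb, M. Kandemir, J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. NeurIPS, 2023.
- T. Fortescue, L. Kershenbaum, B. Ydstie. Implementation of self-tuning regulators with variable forgetting factors. Automatica, 1981.
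- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2027.
- H. Hu, D. Simchi-Levi. Tight sequential confidence intervals for online kernel regression. arXiv:2611.19772, 2026.
- K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: online computation and hashing. NeurIPS, 2017.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, M. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- W. Koolen, M. Pérez-Ortiz, T. Lardy. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. Preprint, 2025.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
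- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- Y. Li, Y. Wang, X. Chen, Y. Zhou. Tight regret bounds for infinite-armed linear contextual bandits. AISTATS, 2021.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- Y. Russac, C. Vernade, O. Cappé. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
- J. Whitehouse, Z. S. Wu, A. Ramdas. Time-uniform self-normalized concentration for vector-valued processes. Preprint, 2023.
- Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: limits and corrections. arXiv:2608.19643, 2026.

## A Proof of the General-Purpose Tail Bound

We use a compensation argument of the kind found in Robbins and Siegmund (1971) and Koolen et al. (2025). For $x\ge0$ and $\gamma\in(0,1]$, concavity gives $x^\gamma\le\gamma x+1-\gamma\le x+1-\gamma$. Hence

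$$
\mathbb E[M_t\mid\mathcal H_{t-1}]\le M_{t-1}+\tau_t-\tau_{t-1}.
$$

Let $N_t=M_t/h(\tau_t)+\int_{\tau_t}^\infty du/h(u)$. Since $\tau_t$ is predictable and $h$ is increasing,

$$
\mathbb E[N_t\mid\mathcal H_{t-1}]\le\frac{M_{t-1}}{h(\tau_{t-1})}+\frac{\tau_t-\tau_{t-1}}{h(\tau_t)}+\int_{\tau_t}^\infty\frac{du}{h(u)}\le N_{t-1}.
$$

So $N_t$ is a non-negative supermartingale with $N_0=\frac12+\frac12=1$. By Ville's inequality, $\sup_tN_t\le1/\delta$ with probability at least $1-\delta$. Since $M_t\le h(\tau_t)N_t$, Thm. 5.1 follows. ∎

## B Analysis of the Confidence Sequence

We write $q_t=s_t/(1+s_t)$. The relation $p_t=s_t(1-p_t)^2$ gives

$$
1+\mu_ts_t=\frac{1}{(1-p_t)^2(1+\nu p_t)},\qquad q_t=\frac{p_t}{1-p_t+p_t^2}.\tag{5}
$$

As $p_t$ increases from 0 to 1, $\mu_t$ decreases from $1+\kappa$ to $1/(1+\nu)$. Thus $\mu_t\in[1/2,2]$. Finally, for all $a,b\ge0$,

$$
\min(a,b\sqrt{s_t})\le q_ta+(1-q_t)b\sqrt{s_t}\le aq_t+b\sqrt{q_t}.\tag{6}
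$$

### B.1 Closed-Form Gaussian Integration

We use a one-step mixture of the form introduced by Flynn et al. (2023), but replace their choice $\lambda_t=1/\sigma^2$ by $\lambda_t=\nu(1-p_t)/\sigma^2$. With $P_t=\mathcal N(\phi_t^\top\hat\theta_{t-1},\sigma^2s_t/\nu)$, let

$$
E_t=\mathbb E_{f\sim P_t}\exp\Big(\lambda_t(f-\phi_t^\top\theta^*)\epsilon_t-\tfrac12\sigma^2\lambda_t^2(f-\phi_t^\top\theta^*)^2\Big).
$$

Tonelli's theorem and the sub-Gaussian property give $\mathbb E[E_t\mid\mathcal H_{t-1}]\le1$.

**Lemma B.1.** *The error $Q_t=\|\hat\theta_t-\theta^*\|^2_{W_t}/\sigma^2$ satisfies*

$$
Q_t\le\gamma_t\Big(Q_{t-1}+p_t+\frac2\nu\ln E_t\Big).
$$

*Proof.* By rescaling the rewards, assume that $\sigma=1$. If $\phi_t=0$, then $E_t=\gamma_t=1$ and nothing changes, so assume that $s_t>0$. We drop the index $t$ and write $W=W_{t-1}$.

Let $u=\phi^\top(\hat\theta_{t-1}-\theta^*)$ and $v=(1-p)u$. Decompose

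$$
\hat\theta_{t-1}-\theta^*=\zeta+\frac usW^{-1}\phi,\qquad\text{where }\phi^\top\zeta=0.
$$

The two terms are $W$-orthogonal, so $Q_{t-1}=\|\zeta\|_W^2+u^2/s=\|\zeta\|^2_W+v^2/p$.

The residual in (2) is $\epsilon-u$, and $(1-p)^2=p/s$. The update therefore leaves $\zeta$ unchanged and replaces $u$ by $v+p\epsilon$. By (5),

$$
\frac{Q_t}{\gamma}=\|\zeta\|_W^2+\frac{1+\mu s}{s}(v+p\epsilon)^2=Q_{t-1}+G,\qquad G:=\frac{(v+p\epsilon)^2}{p(1+\nu p)}-\frac{v^2}p .
$$

For $X\sim\mathcal N(m,b)$, completing the square gives

$$
\mathbb E_Xe^{X\epsilon-X^2/2}=\frac1{\sqrt{1+b}}\exp\Big(\frac{(m+b\epsilon)^2}{2b(1+b)}-\frac{m^2}{2b}\Big).
$$

Under $P_t$, the variable $X=\lambda(f-\phi^\top\theta^*)$ has mean $m=\nu v$ and variance $b=\nu p$. Hence $E_t=(1+\nu p)^{-1/2}e^{\nu G/2}$, and

$$
G=\frac2\nu\ln E_t+\frac1\nu\ln(1+\nu p)\le\frac2\nu\ln E_t+p.\qquad∎
$$

### B.2 Proof of Theorem 5.3

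By the matrix determinant lemma and (5),

$$
\begin{aligned}
\ln\frac{\det W_t}{\det W_{t-1}}&=\ln(1+\mu_ts_t)-\kappa p_t\\
&=-2\ln(1-p_t)-\ln(1+\nu p_t)-\kappa p_t\\
&\ge p_t+p_t^2\ \ge\ q_t\ \ge\ p_t.
\end{aligned}\tag{7}
$$

The first inequality uses $-2\ln(1-p)\ge2p+p^2$ and $\nu+\kappa=1$. The second uses $(p+p^2)(1-p+p^2)=p+p^4$.

Since $\gamma_t\le1$ and $\mu_t\le2$, we have $W_T\preceq W_0+2\sum_{t\le T}\phi_t\phi_t^\top$. Applying the AM–GM inequality to the eigenvalues gives $\ln(\det W_T/\det W_0)\le d\ell_T$. Summing (7), we obtain

$$
\sum_{t\le T}p_t\le\sum_{t\le T}q_t\le d\ell_T.\tag{8}
$$

Next, $w(\Theta_{t-1},\phi_t)\le\min(BL,R_T\sqrt{s_t})\le BLq_t+R_T\sqrt{q_t}$ by (6). The width bound follows from (8) and the Cauchy–Schwarz inequality. ∎

### B.3 Proof of Theorem 5.2

Define $M_t$ as in Thm. 5.1, with $E_t$ from App. B.1. We show by induction that

$$
Q_t\le\frac d\kappa+\frac2\nu\ln M_t .
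$$

This holds at $t=0$, because $Q_0=d\|\theta^*\|_2^2/B^2\le d$. If it holds at $t-1$, then Lemma B.1 gives

$$
Q_t\le\frac d\kappa\,e^{-\kappa p_t/d}\Big(1+\frac{\kappa p_t}d\Big)+\frac2\nu\gamma_t\ln(M_{t-1}E_t)\le\frac d\kappa+\frac2\nu\ln M_t .
$$

By (8), $\tau_t\le\frac\kappa d\sum_{k\le t}p_k\le\ell_t$. Thm. 5.1 now shows that, with probability at least $1-\delta$, we have $\ln M_t\le\Lambda_t$ for all $t$. On this event, $\sigma^2Q_t\le R_t^2$. ∎

### B.4 Proof of Proposition 5.5

The recursion for $W_t$ commutes with linear changes of coordinates. We may therefore assume that $\Sigma=I$, with bounded features and some $W_0\succ0$. For large $t$ we have $W_t\preceq3tI$. Let $D_t=(\det W_t)^{1/d}$, which is non-decreasing by (7).

We first show that $W_t$ grows linearly. By (7), $\gamma_{n+1}\cdots\gamma_{2n}\ge D_n/D_{2n}$. Hence, for large $n$,

$$
W_{2n}\succeq\frac{D_n}{2D_{2n}}\sum_{k=n+1}^{2n}\phi_k\phi_k^\top\succeq\frac{nD_n}{4D_{2n}}I.
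$$

Taking determinants gives $D_{2n}/(2n)\ge\sqrt{D_n/(16n)}\ge\min(D_n/n,1/16)$. By iteration and monotonicity, $D_t/t$ is bounded away from zero. Together with $W_t\preceq3tI$, this shows that the smallest eigenvalue of $W_t/t$ is bounded away from zero. Consequently $s_t\to0$ and $\mu_t\to1+\kappa$.

Next, write $c_{k,t}=\gamma_k\cdots\gamma_t$, so that

$$
W_t=c_{1,t}W_0+\sum_{k\le t}c_{k,t}\,\mu_k\phi_k\phi_k^\top .
$$

The weights $c_{k,t}$ lie in $(0,1]$ and are non-decreasing in $k$. Also, $\sum_{k\le n}(\mu_k\phi_k\phi_k^\top-(1+\kappa)I)=o(n)$. Summation by parts shows that $W_t$ is within $o(t)$ of a multiple of $I$. Hence $W_t=D_t(I+o(1))$.

Finally, the equality in (7) gives $d\ln(D_t/D_{t-1})=s_t+O(s_t^2)$. Thus

$$
D_t-D_{t-1}=(1+o(1))D_{t-1}s_t/d=(1+o(1))\|\phi_t\|_2^2/d .
$$

Summing over $t$ gives $D_t/t\to1$. ∎

## C Cumulative Regret Bounds

We work on the event of Thm. 5.2.

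### C.1 Proof of Theorem 7.1

The index of any action $a$ is at least $\phi(a)^\top\theta^*+(\beta-1)R_{t-1}\|\phi(a)\|_{W_{t-1}^{-1}}$. The index of $a_t$ is at most $\phi_t^\top\theta^*+(\beta+1)R_{t-1}\sqrt{s_t}$. Hence, for all $a\in\mathcal A_t$,

$$
(\beta-1)R_{t-1}\|\phi(a)\|_{W_{t-1}^{-1}}\le(\phi_t-\phi(a))^\top\theta^*+(\beta+1)R_{t-1}\sqrt{s_t}.\tag{9}
$$

Taking $a$ to be optimal gives $\Delta(a_t)\le(\beta+1)R_{t-1}\sqrt{s_t}$. We also have $\Delta(a_t)\le2C$. By (6) and (8),

$$
\Delta_{1:T}\le(\beta+1)R_T\sum_{t\le T}\sqrt{q_t}+2Cd\ell_T.\tag{10}
$$

The sum is at most $\sqrt{dT\ell_T}$. ∎

### C.2 Proof of Theorem 7.2

**Lemma C.1.** *If the action set is fixed and $\beta=2$, then for every $t\ge2$,*

$$
S:=\frac1d\sum_{k=t}^{4t}q_k\le15+2\ln\Big(1+\frac{144\,ts_t}d\Big).
$$

*Proof.* Let $t\le k\le4t$. Then $k-1\le7(t-1)$, so $1+\ell_{k-1}\le3(1+\ell_{t-1})$ and $h(\ell_{k-1})\le16h(\ell_{t-1})$. Since $\Lambda_{t-1}\ge\ln2$, it follows that $R_{k-1}^2\le5R_{t-1}^2$.

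The action $a_k$ is available in round $t$, and $(\phi_t-\phi_k)^\top\theta^*\le\Delta(a_k)\le3R_{k-1}\sqrt{s_k}$. Applying (9) with $a=a_k$ gives

$$
\|\phi_k\|^2_{W_{t-1}^{-1}}\le\big(3\sqrt{s_t}+3\sqrt{5s_k}\big)^2\le18s_t+90s_k.\tag{11}
$$

To handle large values of $s_k$, set $\tilde\mu_k=\min(\mu_k,7/s_k)$ and define

$$
\tilde W_{t-1}=W_{t-1},\qquad \tilde W_k=\gamma_k(\tilde W_{k-1}+\tilde\mu_k\phi_k\phi_k^\top).
$$

By induction, $\tilde W_k\preceq W_k$. Using (7), we obtain

$$
\ln\frac{\det\tilde W_k}{\det\tilde W_{k-1}}\ge\ln(1+\tilde\mu_ks_k)-\kappa p_k\ge\min(q_k,\ \ln8-1)=q_k .
$$

On the other hand, $\tilde W_{4t}\preceq W_{t-1}+\sum_{k=t}^{4t}\tilde\mu_k\phi_k\phi_k^\top$, and $\tilde\mu_ks_k\le\min(2s_k,7)\le9q_k$. The AM–GM inequality and (11) give

$$
S\le\ln\Big(1+\frac1d\sum_{k=t}^{4t}\tilde\mu_k\|\phi_k\|^2_{W_{t-1}^{-1}}\Big)\le\ln\Big(1+\frac{144\,ts_t}d+810S\Big).
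$$

The right-hand side is at most $\ln(1+144ts_t/d)+\ln1620+S/2$. Rearranging proves the lemma. ∎

Let $I_j=\{k\le T:2^j\le k<2^{j+1}\}$ and $S_j=\frac1d\sum_{k\in I_j}q_k$, so that $S_j\le\ell_T$. Let $j_0$ be the least $j\ge1$ with $2^j\ge2d\ell_T$. Then $2^{j_0}\le2+4d\ell_T$.

Suppose that $j\ge j_0$ and that $I_{j+1}$ is non-empty. Some $t\in I_j$ has $q_t\le2^{-j}dS_j\le1/2$. For this $t$, we have $s_t\le2q_t$ and hence $ts_t/d\le4S_j$. Since $I_{j+1}\subseteq[t,4t]$, Lemma C.1 yields

$$
S_{j+1}\le15+2\ln(1+576S_j)\le15+2\ln4608+S_j/4\le32+S_j/4 .
$$

Thus $S_j\le43+4^{j_0-j}S_{j_0}$ for all $j\ge j_0$. By the Cauchy–Schwarz inequality and $dS_{j_0}\le2^{j_0}$,

$$
\sum_{k\in I_j}\sqrt{q_k}\le\sqrt{2^jdS_j}\le\sqrt{43d\,2^j}+2^{j_0}\,2^{-(j-j_0)/2}.
$$

We sum over $j_0\le j\le\log_2T$ and use $q_k\le1$ for $k<2^{j_0}$. This gives

$$
\sum_{k\le T}\sqrt{q_k}\le23\sqrt{dT}+4.5\cdot2^{j_0}\le32\sqrt{dT}+18d\ell_T .
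$$

Substituting into (10) completes the proof. ∎

## D Lower Bounds

Both proofs use features of geometrically increasing length, as in Li et al. (2019).

### D.1 Proof of Theorem 5.4

Assume that $\sigma=1$. We intersect every $\Theta_t$ with the ball of radius $B$, which preserves coverage and cannot increase widths. Fix $\eta\in(0,1/4)$ and put

$$
v_0=T^\eta,\qquad g=\frac{(1-2\eta)\ln T}{T},\qquad z_*=\sqrt{2\ln(\ln(T)/\delta)}.
$$

Note that $z_*\to\infty$, $z_*=T^{o(1)}$ and $T\sqrt{dg}=\sqrt{(1-2\eta)dT\ln T}$.

We treat the two terms of the maximum separately. For each, we prove the bound with the factor $1-\delta-O(\eta)-o(1)$, on average over a prior on $\theta^*$. Letting $\eta\to0$ slowly then proves the theorem.

**The term $\sqrt d$.** This case is needed only when $\sqrt d\ge z_*$, so we may assume that $d\to\infty$. Let $v_t=v_0(1+g)^t\le T^{1-\eta}$. Set $\phi_t=\sqrt{dgv_{t-1}}\,U_t$, where the $U_t$ are independent and uniform on the unit sphere. For large $T$, $\|\phi_t\|_2\le L$.

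Draw $\theta^*\sim\mathcal N(0,I/v_0)$, so that $\mathbb P[\|\theta^*\|_2>B]\le d/(v_0B^2)=o(1)$. After $t$ rounds, the posterior is Gaussian with precision matrix $V_t=v_0I+\sum_{k\le t}\phi_k\phi_k^\top$. Its trace is $dv_t$, so $\det V_t\le v_t^d$.

Let $\rho_t$ be the radius of a Euclidean ball with the same volume as $\Theta_t$. Among sets of a given volume, a centred ball has the largest standard Gaussian measure. Therefore, if $\rho_t<(1-\eta)\sqrt{d/v_t}$, the posterior mass of $\Theta_t$ is at most $\mathbb P[\chi^2_d\le(1-\eta)^2d]=o(1)$. Coverage then implies, uniformly in $t$, that

$$
\mathbb P\Big[\|\theta^*\|_2\le B,\ \ \rho_t\ge(1-\eta)\sqrt{d/v_t}\Big]\ge1-\delta-o(1).
$$

Urysohn's inequality states that the mean half-width of a compact convex set is at least the radius of the ball with the same volume. Applied to the convex hull of $\Theta_t$, it gives $\mathbb E_U[w(\Theta_t,U)]\ge\rho_t$. Since $U_{t+1}$ is independent of $\theta^*$ and $\Theta_t$,

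$$
\mathbb E\big[\mathbf 1\{\|\theta^*\|_2\le B\}\,w(\Theta_t,\phi_{t+1})\big]\ge(1-\delta-o(1))(1-\eta)\sqrt d\,\sqrt{dg}.
$$

Summing over $t=0,\dots,T-1$ proves this case.

**The term $z_*$.** We use a change of measure in the style of Farrell (1964). Let $s=dg=o(1)$, $N=\lfloor T/d\rfloor$ and $u_n=v_0(1+s)^n$. In round $t=nd+j$, where $0\le n<N$ and $1\le j\le d$, use $\phi_t=\sqrt{su_n}\,e_j$. Use $\phi_t=0$ in any remaining rounds. Since $u_n\le T^{1-\eta}$, again $\|\phi_t\|_2\le L$ for large $T$.

Draw $\theta^*$ uniformly from $K=[-B/\sqrt d,B/\sqrt d]^d$. Let $z=(1-\eta)z_*$ and fix $x\in[-z,z]$. In round $t=nd+j$, consider the point

$$
\theta=\theta^*+xe_j/\sqrt{u_n}.
$$

It lies outside $K$ with probability at most $z\sqrt d/(B\sqrt{v_0})=o(1)$.

For $\theta\in K$, let $\xi$ be the first $k\ge0$ with $\theta\notin\Theta_k$. Then $\pi_n(\theta)=\mathbb P_\theta[\xi\le nd]$ is non-decreasing in $n$ and at most $\delta$. Let $m$ be the least integer with $(1+s)^m\ge z^2/\eta^2$. It satisfies

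$$
(m+1)/N=O\big(\ln(z/\eta)/\ln T\big)=o(1).
$$

For $n\ge m$, we compare $\mathbb P_{\theta^*}$ and $\mathbb P_\theta$ in two ways.

- On the first $(n-m)d$ observations, their total variation distance is at most $z\sqrt{u_{n-m}/u_n}\le\eta$.
- On the first $t-1$ observations, $\ln(d\mathbb P_{\theta^*}/d\mathbb P_\theta)$ has law $\mathcal N(b^2/2,b^2)$ under $\mathbb P_{\theta^*}$, for some $0\le b\le z$. By Chebyshev's inequality, it exceeds $z^2/2+z/\eta$ with probability at most $\eta^2$.

Apply the first comparison to the event $\{\xi\le(n-m)d\}$ and the second to $\{(n-m)d<\xi\le t-1\}$. We obtain

$$
\mathbb P_{\theta^*}[\theta\notin\Theta_{t-1}]\le\delta+2\eta+e^{z^2/2+z/\eta}\big(\pi_{n+1}(\theta)-\pi_{n-m}(\theta)\big).
$$

Let $\bar\pi_n$ be the average of $\pi_n$ over $K$. By translation invariance of Lebesgue measure, the prior expectation of the last bracket, restricted to $\theta\in K$, is at most $\bar\pi_{n+1}-\bar\pi_{n-m}$. These differences sum over $n$ to at most $(m+1)\delta$. Since $\delta/\ln T=e^{-z_*^2/2}$, the last term averages over the rounds to at most

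$$
e^{z^2/2+z/\eta}\,\frac{(m+1)\delta}N=O(\ln(z/\eta))\,e^{z^2/2+z/\eta-z_*^2/2}=o(1).
$$

Consequently, uniformly in $x$,

$$
\frac1T\sum_{t\le Nd}\mathbb P[\theta\in\Theta_{t-1}]\ge1-\delta-2\eta-o(1).
$$

Finally, $w(\Theta_{t-1},\phi_t)$ is at least $\sqrt s/2$ times the Lebesgue measure of $\{x\in[-z,z]:\theta\in\Theta_{t-1}\}$. Integrating over $x$ gives

$$
\mathbb E[\mathrm{Wid}_T]\ge(1-\delta-2\eta-o(1))\,zT\sqrt{dg}.\qquad∎
$$

### D.2 Proof of Theorem 4.1

We first force a large estimation error on one group of coordinates, adapting the idea of Lattimore (2023). A ridge-type set must then be wide on the other coordinates too, which we use to create regret. Throughout, $T$ exceeds a sufficiently large absolute constant.

Let $k=\lfloor(d-2)/2\rfloor\ge d/5$. Choose disjoint sets $J,J'\subseteq\{2,\dots,d\}$ of sizes $k+1$ and $k$. Let $\theta^*=e_1/2$, and let the noise be standard Gaussian. We suppress time indices. Write $V=\alpha I+\sum\phi\phi^\top$, and let $\bar\theta$ be the minimiser of $\mathcal L$, so that

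$$
\mathcal L(\theta)=\mathcal L(\bar\theta)+\|\theta-\bar\theta\|_V^2.
$$

The matrix $V$ will always be diagonal outside its block $V_J$. Let $\bar\theta_J$ be the projection of $\bar\theta$ onto the coordinates in $J$, and let $Q=\|\bar\theta_J\|_V^2$.

**Phase 0.** Offer each $e_i$ as the only action $\lceil T^{1/4}\rceil$ times. Afterwards $V=v_0I$, with $T^{1/4}\le v_0\le3T^{1/4}$, and $\mathbb E[Q]\le k+1$.

**Phase 1.** Let $s=T^{-3/4}$ and $n=\lfloor k\ln(T)/(4s)\rfloor$. In each of the next $n$ rounds, offer a single vector $\phi$. Choose it in the span of the two lowest eigenvectors of $V_J$, with $\phi^\top\bar\theta=0$ and $\|\phi\|^2_{V^{-1}}=s$.

During this phase, $\det V_J\le v_0^{k+1}(1+s)^n\le v_0^{k+1}T^{k/4}$, and every eigenvalue is at least $v_0$. The second smallest eigenvalue of $V_J$ is therefore at most $v_0T^{1/4}$. Hence $\|\phi\|_2^2\le sv_0T^{1/4}\le1$.

Each round adds $V^{-1}\phi\,\epsilon/(1+s)$ to $\bar\theta$. Since $\phi^\top\bar\theta=0$, it increases $Q$ by exactly $s\epsilon^2/(1+s)$. The total increase has the law of $\frac s{1+s}\chi^2_n$, which concentrates around $k\ln(T)/4$. By the Markov and Chebyshev inequalities, with probability at least 0.9 the phase ends with

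$$
\rho^2\le Q\le k\ln T,\qquad\text{where }\rho^2=k\ln(T)/5.\tag{12}
$$

**Phase 2.** At least $T/2$ rounds remain. Let $s'=k\ln(T)/(2T)$. Cycle through $j\in J'$ and offer the two vectors

$$
\phi^{\rm good}=\tfrac12\rho\sqrt{s'}\,e_1,\qquad \phi^{\rm bad}=\pm\sqrt{s'V_{jj}}\,e_j,
$$

with the sign chosen so that $\bar\theta^\top\phi^{\rm bad}\ge0$. We have $V_{jj}\le v_0(1+s')^{T/k}\le3T^{3/4}$, so both vectors have norm at most 1. The value of $Q$ no longer changes.

Suppose that (12) holds and that the current set $\Theta$ contains $\theta^*$. Using the same sign, define

$$
\theta'=\theta^*+\bar\theta_J\pm\rho\,e_j/\sqrt{V_{jj}} .
$$

Then $\|\theta'\|_2^2\le\frac14+(Q+\rho^2)/v_0\le1$. With $y=\sqrt{V_{jj}}\,|\bar\theta_j|$, we also have

$$
\mathcal L(\theta')-\mathcal L(\theta^*)=-Q+(\rho-y)^2-y^2\le\rho^2-Q\le0 .
$$

Hence $\theta'\in\Theta$, and the UCB of $\phi^{\rm bad}$ is at least $\rho\sqrt{s'}$.

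The UCB of $\phi^{\rm good}$ is $b\rho\sqrt{s'}/2$, where $b=\max_{\theta\in\Theta}\theta_1$. If $b\le1$, LinUCB plays $\phi^{\rm bad}$. If $b>1$, there is no ball constraint, so $\Theta$ is an ellipsoid $\{\|\theta-\bar\theta\|_V\le R\}$. Since it contains $\theta^*$, we have $2R\ge(b-\frac12)\sqrt{V_{11}}\ge b\sqrt{v_0}/2$. The UCB of $\phi^{\rm bad}$ is then at least

$$
R\sqrt{s'}\ge b\sqrt{v_0s'}/4>b\rho\sqrt{s'}/2,
$$

and LinUCB again plays $\phi^{\rm bad}$.

With probability at least $0.9-\delta$, every round of Phase 2 therefore incurs regret $\rho\sqrt{s'}/4$. In total,

$$
\Delta_{1:T}\ge\frac{T\rho\sqrt{s'}}8=\frac{k\sqrt T\ln T}{8\sqrt{10}}\ge\frac{d\sqrt T\ln T}{130}.\qquad∎
$$
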